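\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lmm}{Lemma}[section]
\newtheorem{prpstn}[lmm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfntn}[lmm]{Definition}
\newtheorem{rmrk}[lmm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\omin}{\omega_{\min}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\title{The Shortest Certified Prediction Horizon Can Fail to Stabilize\\
Parabolic Partial Differential Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Model Predictive Control (MPC) without terminal conditions, a prediction horizon is commonly certified by a positive suboptimality degree. Dietze and Grepl use, in every time step, the shortest horizon that passes this test at the current state. We ask whether this rule stabilizes the plant. We consider linear parabolic equations with a symmetric bilinear form, full observation, and unconstrained controls.

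We give a frequency domain condition on an unstable, stabilizable plant under which the answer is negative for all sufficiently fine discretizations. Every step is certified with a horizon of bounded length, yet the state grows exponentially for all initial values outside a proper subspace. The condition holds for the reaction-diffusion benchmark of Dietze and Grepl if, for instance, the reaction coefficient lies between $\pi^2$ and $9\pi^2/4$. Further examples defeat every acceptance threshold below one. For a single input we also prove a positive result: if a horizon $K_0$ is stabilizing, then every sequence of horizons not below $K_0$ is stabilizing with at least the same rate. This fails for two inputs.
\end{abstract}

\section*{Introduction}

The cost of one step of Model Predictive Control (MPC) grows with the prediction horizon, so one wants the horizon to be as short as stability permits. In the absence of terminal costs and constraints, stability is usually shown by relaxed dynamic programming \cite{GR08,Gr09,GPSW10}. One verifies that the optimal value function decreases by a positive fraction of the running cost. This fraction is the suboptimality degree. It can be estimated in advance, as in \cite{AG12} for the heat equation, or evaluated along the closed-loop trajectory \cite{GP09}.

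Dietze and Grepl \cite{DG21} made the online evaluation affordable for parabolic partial differential equations by means of a certified reduced basis (RB) method. Their Algorithm~3 tries the horizons $K=1,2,\dots$ in every time step and applies the control of the first one whose certified suboptimality degree is positive. They state that the plant is stabilized whenever these searches end before a prescribed maximal horizon \cite[Section~3.3]{DG21}. However, the function that is certified to decrease changes with $K$, and switched systems need not inherit the stability of their parts \cite{Li03}.

Jahn and Pannek \cite{JP11} had identified this lack of a common Lyapunov function. They obtained a closed-loop estimate for varying horizons under an additional assumption, which they regard as mild, comparing each accepted horizon with longer ones. Other adaptive schemes rely on terminal ingredients \cite{Kr16,MKJ23}. For fixed horizons, several natural conjectures on monotonicity and stability are known to be false \cite{BGPK85,DM07}, and the worst-case difference between the gains of two horizons was recently determined in \cite{CBH26}. We are not aware of a result that decides whether the shortest certified horizon stabilizes a parabolic equation, or which changes of the horizon are harmless for such an equation.

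\subsection*{Main Idea and Contributions}

We treat both questions for a symmetric bilinear form $a$, observation on the whole domain, no terminal cost, and no control constraints.

Suppose that $a(y,y)>0$ at the current state. The norm of the uncontrolled solution then decreases for a short while. A very short horizon therefore passes the test, and the controller does almost nothing. As a result, the closed loop cannot leave a small neighborhood of the cone $\{a(y,y)\le0\}$. For many plants, however, every decaying trajectory has to leave this neighborhood. Our results are as follows.

\begin{enumerate}
\item[(i)] Let the plant be unstable and stabilizable, and let it satisfy the frequency domain condition (A3) below. For all sufficiently fine discretizations every search succeeds, but the closed loop grows exponentially for all initial values outside a proper subspace. For initial values in the cone, this persists under small model reduction errors and small acceptance thresholds (Proposition~\ref{prop:main}).
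\item[(ii)] This applies to the benchmark $y_t=y_{xx}+\mu_1y$ of \cite{DG21}, with the initial value used there, whenever $n\pi<\sqrt{\mu_1}<(n+\frac12)\pi$ for an integer $n\ge1$ (Proposition~\ref{prop:bench}). The stability statement quoted above is thus false, even without model reduction error.
\item[(iii)] For every acceptance threshold below one, there is a reaction-diffusion equation on which the rule diverges for small time steps (Proposition~\ref{prop:threshold}).
\item[(iv)] For a single input, all horizons not below a stabilizing horizon $K_0$ share a Lyapunov norm, with the exact decay rate of $K_0$ (Proposition~\ref{prop:single}). For two inputs, switching between stabilizing horizons can destabilize a stable plant (Proposition~\ref{prop:two}).
\end{enumerate}

Section~\ref{sec:problem} states the problem. We prove the instability result in Section~\ref{sec:instab}, study horizons with a lower bound in Section~\ref{sec:floor}, and turn to reaction-diffusion equations in Section~\ref{sec:examples}. Three auxiliary results are proved in the appendix.

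\section{General Problem Statement}\label{sec:problem}

\subsection{Preliminaries}

Let $\Omega$ be a bounded Lipschitz domain and let $Y_e$ be a closed subspace with $H^1_0(\Omega)\subset Y_e\subset H^1(\Omega)$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$. Let $a$ be a continuous \emph{symmetric} bilinear form on $Y_e$ satisfying a G\aa rding inequality. We fix $\delta\ge1$ such that
\[
\|v\|_Y^2:=a(v,v)+\delta\|v\|^2
\]
defines a norm equivalent to the $H^1$-norm. The control acts through $b(u,v)=\sum_{l=1}^m b_l(v)u_l$ with linearly independent $b_l\in Y_e'$. This includes Neumann boundary control. For complex arguments, $(\cdot,\cdot)$ and $a$ denote the Hermitian extensions.

Let $Y_h\subset Y_e$ be finite dimensional spaces with $\inf_{\phi\in Y_h}\|v-\phi\|_Y\to0$ as $h\to0$ for every $v\in Y_e$. We define $A:Y_h\to Y_h$ and $B:\R^m\to Y_h$ by $(Av,\phi)=a(v,\phi)$ and $(Bu,\phi)=b(u,\phi)$ for $\phi\in Y_h$. The backward Euler method with step $\tau\le1/(2\delta)$ gives the truth system
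\begin{equation}\label{eq:state}
y^k=S(y^{k-1}+\tau Bu^k),\qquad S=(I+\tau A)^{-1}.
\end{equation}
The operator $S$ is self-adjoint and positive definite, and $\|S\|\le e^{2\delta\tau}$.

\subsection{Finite Time Horizon Control Problem}

For $\lambda>0$ and a horizon $K\ge1$ we set
\[
J_K(y)=\min\Big\{\frac\tau2\sum_{k=1}^K\big(\|y^k\|^2+\lambda|u^k|^2\big)\ :\ \eqref{eq:state}\text{ holds},\ y^0=y\Big\}.
\]
This is the truth problem of \cite{DG21} with $D=\Omega$, $\sigma_1=1$, $\sigma_2=0$, zero desired state and control, and no constraints. We denote the minimizer by $(y^{*,k},u^{*,k})$. The feedback law is $\kappa_K(y)=u^{*,1}$, the closed-loop operator is $F_Ky=y^{*,1}$, and the suboptimality degree at $y\ne0$ is
\[
\omega_K(y)=\frac{J_K(y)-J_K(F_Ky)}{\frac\tau2\big(\|y\|^2+\lambda|\kappa_K(y)|^2\big)}.
\]
With $G=\lambda^{-1}(\tau SB)(\tau SB)^*$, dynamic programming yields the Riccati recursion
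\begin{equation}\label{eq:ric}
P_0=0,\qquad F_K=(I+GP_K)^{-1}S,\qquad P_{K+1}=I+SP_KF_K,
\end{equation}
and $J_K(y)=\frac\tau2((P_{K+1}-I)y,y)$. We call $K$ \emph{stabilizing} if the spectral radius $\rho(F_K)$ is less than one.

We require the following estimates, which are uniform in $h$ and $\tau$.

\begin{lmm}\label{lem:basic}
There is a nondecreasing function $\gamma>0$, independent of $h$, $\tau$ and $\lambda$, with $\gamma(t)\to0$ as $t\to0$, such that every solution of \eqref{eq:state} satisfies
\begin{equation}\label{eq:duhamel}
\|y^k-S^ky^0\|\le\gamma(k\tau)\sqrt{k\tau}\,\max_{j\le k}|u^j|.
\end{equation}
For the optimal solution with initial value $y\neq0$ and $t=K\tau$ we have
\begin{align}
\max_{k\le K}|u^{*,k}|&\le\lambda^{-1}e^{2\delta t}\gamma(t)\sqrt t\,\|Sy\|,\label{eq:gain}\\
\omega_K(y)&\ge\min\Big\{1,\ \frac{\|y^{*,1}\|^2-\|Sy^{*,K}\|^2}{\|y\|^2}\Big\}.\label{eq:omega}
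\end{align}
\end{lmm}

In particular, for every $T$ there is a constant $C_T$, independent of $h$ and $\tau$, with
\begin{equation}\label{eq:onestep}
\|F_Ky-Sy\|\le C_T\sqrt\tau\,\|Sy\|\qquad\text{for }K\tau\le T.
\end{equation}

\subsection{Adaptive MPC Algorithm}

We use superscripts for predicted states and subscripts for closed-loop states. Given a threshold $\omin\in[0,1)$, the \emph{exact run} from $y_0\neq0$ is
\begin{equation}\label{eq:rule}
K_i=\min\{K\ge1:\ \omega_K(y_i)>\omin\},\qquad y_{i+1}=F_{K_i}y_i .
\end{equation}
For $\omin=0$ this is \cite[Algorithm~3]{DG21} with the RB space equal to $Y_h$, in which case all error bounds vanish. Positive thresholds are proposed there as well. That algorithm abandons the search at a horizon $K_{\max}$. We shall prove bounds $K_i\tau\le T_*$, so this never happens if $K_{\max}>T_*/\tau$. The next definition accounts for model reduction errors.

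\begin{dfntn}
In an \emph{$\varepsilon$-accurate run}, each horizon $K$ tested in step $i$ produces values $\tilde\omega_K$ and $\tilde u_K$ with
\[
|\tilde\omega_K-\omega_K(y_i)|\le\varepsilon,\qquad |\tilde u_K-\kappa_K(y_i)|\le\varepsilon\|y_i\|.
\]
The horizon $K_i$ is the first one with $\tilde\omega_K>\omin$, and $y_{i+1}=S(y_i+\tau Bu_i)$ with $u_i=\tilde u_{K_i}$.
\end{dfntn}

\section{Instability of the Adaptive Controller}\label{sec:instab}

\subsection{Assumptions}

\begin{dfntn}
A nonzero element $v$ of the complexification of $Y_e$ is a \emph{forced mode with exponent $s\in\C$} if, for some $u\in\C^m$,
\[
s(v,\phi)+a(v,\phi)=b(u,\phi),\qquad\forall\phi\in Y_e.
\]
It is a \emph{forced mode with exponent $\infty$} if $(v,\phi)=b(u,\phi)$ for some $u\in\C^m$ and all $\phi\in Y_e$.
\end{dfntn}

For finite $s$, this means that $e^{st}v$ solves the state equation with input $e^{st}u$. In this section we assume:
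\begin{enumerate}
\item[(A1)] The form $a$ has a negative eigenvalue.
\item[(A2)] No eigenfunction of $a$ with nonpositive eigenvalue is annihilated by all $b_l$.
\item[(A3)] Every forced mode with $\re s\le0$ or $s=\infty$ satisfies $a(v,v)>0$.
\end{enumerate}
The first two conditions say that the plant is unstable and stabilizable. None of the three involves $\lambda$ or the discretization. All constants in this section are independent of $h$ and $\tau$.

Taking $s=0$ and $u=0$ in (A3) shows that zero is not an eigenvalue of $a$. Let $\nu_+$ be the smallest positive eigenvalue. Galerkin eigenvalues converge from above, and the associated spectral subspaces converge in $Y_e$ \cite{BO91}. For small $h$, the spectrum of $A$ therefore lies in $(-\delta,0)\cup[\nu_+,\infty)$. Let $\Pi$ be the spectral projection belonging to the negative part. Since $\|v\|_Y^2\le\delta\|v\|^2$ on its range, $\|\Pi B\|$ is bounded uniformly in $h$.

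For $\Lambda\ge\max\{\delta,\nu_+\}$ we define $A_\Lambda=\min\{A,\Lambda\}$ by functional calculus, and the truncated Rayleigh quotient
\[
R(v)=(A_\Lambda v,v)/\|v\|^2\ \le\ a(v,v)/\|v\|^2 .
\]
Because $\|A_\Lambda\|\le\Lambda$, we have
\begin{equation}\label{eq:lip}
|R(v)-R(w)|\le4\Lambda\|v-w\|/\|w\|\qquad\text{for }v,w\ne0.
\end{equation}
A compactness argument turns (A3) into the following inequality.

\begin{lmm}\label{lem:resolvent}
There are $\eta\in(0,\nu_+/6]$ and $\Lambda\ge\max\{\delta,\nu_+\}$ with the following property for all small $h$. If $\re s\le\eta|s|^2$ and $(s+A)v=Bu+f$ holds in the complexification of $Y_h$, then
\[
6\eta\|v\|^2\le(A_\Lambda v,v)+\frac{\|f\|^2}{6\eta(1+|s|^2)}.
\]
\end{lmm}

We keep these values of $\eta$ and $\Lambda$ fixed.

\subsection{Accepted Horizons}

The first of the next two lemmata shows that the search ends. It uses only (A2) and the absence of a zero eigenvalue. The second shows that the search ends very early outside the cone.

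\begin{lmm}\label{lem:long}
For every $\theta\in(0,1)$ there is $T_\theta$ such that, for all small $h$ and $\tau$, every $y\neq0$ admits a horizon $K\le T_\theta/\tau$ with $\omega_K(y)\ge\min\{1,\theta\|Sy\|^2/\|y\|^2\}$.
\end{lmm}

\begin{lmm}\label{lem:short}
There is $T_0>0$ such that $R(Sy)\ge\eta$ and $K\tau\le T_0$ imply
\[
\omega_K(y)\ge\min\{1,\ \eta K\tau\|Sy\|^2/\|y\|^2\}.
\]
\end{lmm}

\begin{proof}
Let $w=Sy$ and $t=K\tau\le1$. By \eqref{eq:duhamel} and \eqref{eq:gain}, $\|y^{*,k}-S^{k-1}w\|\le C\gamma(t)^2t\|w\|$ for $k\le K$. Hence
\[
\|y^{*,1}\|^2-\|Sy^{*,K}\|^2\ge\|w\|^2-\|S^Kw\|^2-C\gamma(t)^2t\|w\|^2 .
\]
Let $\nu$ be an eigenvalue of $A$ and $\bar\nu=\min\{\nu,\Lambda\}$. Monotonicity and Taylor's formula give
\[
1-(1+\tau\nu)^{-2K}\ge1-(1+\tau\bar\nu)^{-2K}\ge2t\bar\nu-C\Lambda^2t^2 .
\]
It follows that
\[
\|y^{*,1}\|^2-\|Sy^{*,K}\|^2\ge t\big(2R(w)-C\Lambda^2t-C\gamma(t)^2\big)\|w\|^2 .
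\]
For small $t$ the right-hand side is at least $\eta t\|w\|^2$, and we conclude with \eqref{eq:omega}.
\end{proof}

\subsection{Confinement of the Closed Loop}

We first record three facts on the uncontrolled system. The operator $S$ multiplies the spectral components by positive factors that decrease with the eigenvalue. Chebyshev's sum inequality thus yields
\begin{equation}\label{eq:cheb}
R(Sv)\le R(v).
\end{equation}
Next, let $R(v)\le3\eta\le\nu_+/2$ and $p=\|\Pi v\|^2/\|v\|^2$. From $R(v)\ge\nu_+(1-p)-\delta p$ we obtain
\begin{equation}\label{eq:mass}
\|S^jv\|\ge\|\Pi v\|\ge c_0\|v\|\quad(j\ge0),\qquad c_0^2:=\frac{\nu_+}{2(\nu_++\delta)}.
\end{equation}
Finally, for such $v$ and $\tau\nu_+\le1$,
\begin{equation}\label{eq:return}
R(S^jv)\le\Lambda\frac{\|(I-\Pi)S^jv\|^2}{\|S^jv\|^2}\le\Lambda c_0^{-2}e^{-\nu_+j\tau}.
\end{equation}

\begin{lmm}\label{lem:trap}
Let $T_*=T_{1/2}$. There are $\varepsilon_0,M>0$ such that the following holds for all small $h$ and $\tau$. Every $\varepsilon_0$-accurate run with $0\le\omin\le\varepsilon_0$ and $R(y_0)\le2\eta$ satisfies
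\[
K_i\tau\le T_*,\qquad R(y_i)\le3\eta,\qquad\|y_i\|\ge c_0e^{-Mi\tau}\|y_0\|\qquad\text{for all }i\ge0 .
\]
\end{lmm}

\begin{proof}
We choose the constants in the following order. Let $t_1>0$ satisfy $\Lambda c_0^{-2}e^{-\nu_+t_1}\le\eta$, and set
\[
\Gamma=\gamma(t_1+1)\sqrt{t_1+1},\qquad E=e^{2\delta(t_1+1)},\qquad\beta=\frac{c_0\eta}{8\Lambda E\Gamma}.
\]
By \eqref{eq:gain} there is $t_0\in(0,T_0]$ with $|\kappa_K(y)|\le\frac\beta2\|y\|$ for $K\tau\le t_0$. Let $\varepsilon_0>0$ satisfy
\[
2\varepsilon_0<\min\{\beta,\ c_0^2/2,\ \eta t_0c_0^2/2\}.
\]

\emph{One step.} Suppose that $R(y_i)\le3\eta$. By Lemma~\ref{lem:long} and \eqref{eq:mass}, some $K\le T_*/\tau$ has $\omega_K(y_i)\ge c_0^2/2>2\varepsilon_0$. Hence $K_i\tau\le T_*$, and \eqref{eq:gain} gives
\begin{equation}\label{eq:ui}
|u_i|\le C\|y_i\|.
\end{equation}
We distinguish two cases.
\begin{itemize}
\item If $R(Sy_i)<\eta$, we use $\|y_{i+1}-Sy_i\|\le C\sqrt\tau\|Sy_i\|$, which follows from \eqref{eq:duhamel}, \eqref{eq:mass} and \eqref{eq:ui}. For small $\tau$, \eqref{eq:lip} yields $R(y_{i+1})\le2\eta$.
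\item If $R(Sy_i)\ge\eta$, we call the step \emph{idle}. For $\tau\le t_0/2$ and $K=\lfloor t_0/\tau\rfloor$, Lemma~\ref{lem:short} and \eqref{eq:mass} give $\omega_K(y_i)>2\varepsilon_0$. Thus $K_i\tau\le t_0$ and $|u_i|\le\beta\|y_i\|$.
\end{itemize}

\emph{Consecutive idle steps.} Let $R(y_i)\le2\eta$ and $j_1=\lceil t_1/\tau\rceil$. Suppose that the steps $i,\dots,i+j-1$ are idle, where $j\le j_1$. By \eqref{eq:duhamel},
\[
\|y_{i+j}-S^jy_i\|\le\Gamma\beta\max_{0\le l<j}\|y_{i+l}\|.
\]
Since $\Gamma\beta\le1/2$, induction gives $\|y_{i+j}\|\le2E\|y_i\|$. The right-hand side is therefore at most $c_0\eta\|y_i\|/(4\Lambda)$. With \eqref{eq:lip} and \eqref{eq:mass} we obtain
\[
R(y_{i+j})\le R(S^jy_i)+\eta .
\]
By \eqref{eq:cheb} this is at most $3\eta$, so the one-step analysis applies again. For $j=j_1$ it is at most $2\eta$ by \eqref{eq:return}. Thus $R$ is at most $2\eta$ again after the first non-idle step or after $j_1$ idle steps, and it never exceeds $3\eta$ in between. The first two claims follow by induction.

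\emph{Lower bound.} The operator $S$ does not shorten vectors in the range of $\Pi$. Hence \eqref{eq:mass} and \eqref{eq:ui} give
\[
\|\Pi y_{i+1}\|\ge\|\Pi y_i\|-\tau\|\Pi B\|\,|u_i|\ge(1-C\tau)\|\Pi y_i\|.
\]
For small $\tau$, the last claim follows with $M=2C$.
\end{proof}

\subsection{Exponential Growth}

It remains to show that a confined trajectory must grow. We combine the quadratic constraint $R\le3\eta$ with Parseval's identity, in the spirit of classical frequency domain instability criteria \cite{BL67}.

\begin{lmm}\label{lem:growth}
There is $c>0$ such that the following holds for all small $h$ and $\tau$. If a solution of $y_{i+1}=S(y_i+\tau Bu_i)$ satisfies $\|y_i\|\ge c_0e^{-Mi\tau}\|y_0\|>0$ and $R(y_i)\le3\eta$ for all $i$, then
\[
\|y_i\|\ge c\,e^{\eta^2i\tau/8}\|y_0\|\qquad\text{for all }i\ge0 .
\]
\end{lmm}

\begin{proof}
Let $\tau\le2\eta$, $\tau\eta^2\le2$ and $e^{M\tau}\le2$. Suppose that
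\begin{equation}\label{eq:boot}
\|y_i\|\ge c_1e^{\sigma i\tau}\|y_0\|\qquad\text{for all }i\ge0
\end{equation}
holds with some $\sigma\in[-M,0]$ and $c_1>0$. We show that it then holds with exponent $\sigma+\eta^2/8$ and a constant depending only on $c_1$ and $\eta$. This proves the lemma: starting from $\sigma=-M$, a fixed number of repetitions gives \eqref{eq:boot} with $\sigma=0$, and one more gives the claim.

Set $r=e^{-\sigma\tau}\in[1,2]$, $w_i=r^{2i}\|y_i\|^2/\|y_0\|^2\ge c_1^2$, and $I_n=\tau\sum_{i=1}^nw_i$. For $z=re^{\mathrm i\vartheta}$ with $|\vartheta|\le\pi$ define
\[
v=\tau\sum_{i=1}^nz^iy_i,\qquad u=\tau\sum_{i=1}^nz^iu_{i-1},\qquad s=\frac{1-z}\tau .
\]
We multiply $y_i-y_{i-1}+\tau Ay_i=\tau Bu_{i-1}$ by $z^i$ and sum over $i$. This gives
\[
(s+A)v=Bu+f,\qquad f=zy_0-z^{n+1}y_n,\qquad\|f\|^2\le8(1+w_n)\|y_0\|^2 .
\]
From $|1-\tau s|\ge1$ we get $\re s\le\tau|s|^2/2\le\eta|s|^2$, so Lemma~\ref{lem:resolvent} applies. Moreover, $|s|\ge2|\vartheta|/(\pi\tau)$, and hence
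\[
\frac1{2\pi\tau}\int_{-\pi}^{\pi}\frac{d\vartheta}{1+|s|^2}\le1 .
\]
We integrate the inequality of Lemma~\ref{lem:resolvent} against $d\vartheta/(2\pi\tau)$. Parseval's identity and $R(y_i)\le3\eta$ yield $6\eta I_n\le3\eta I_n+\frac{8}{6\eta}(1+w_n)$. Therefore
\[
\eta^2I_n\le1+w_n .
\]
Let $n_0$ be the least integer with $n_0\tau c_1^2\eta^2\ge2$. For $n\ge n_0$ we have $\eta^2I_n\ge2$ and thus $w_n\ge\eta^2I_n/2$. It follows that
\[
I_n=I_{n-1}+\tau w_n\ge(1+\tau\eta^2/2)I_{n-1}\ge e^{\tau\eta^2/4}I_{n-1},
\]
and so $w_n\ge e^{(n-n_0)\tau\eta^2/4}$ for $n\ge n_0$. For $n<n_0$ we use $w_n\ge c_1^2$. Since $n_0\tau\le1+2/(c_1\eta)^2$, this is the required improvement of \eqref{eq:boot}.
\end{proof}

We can now state the main result.

\begin{prpstn}\label{prop:main}
Assume (A1)--(A3) and let $\lambda>0$. There are $T_*,\sigma,c,\varepsilon_0,h_0,\tau_0>0$ such that the following holds for all $h\le h_0$ and $\tau\le\tau_0$.
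\begin{enumerate}
\item[(a)] Every $\varepsilon_0$-accurate run with $0\le\omin\le\varepsilon_0$, $y_0\ne0$ and $a(y_0,y_0)\le0$ satisfies
\[
K_i\tau\le T_*\qquad\text{and}\qquad\|y_i\|\ge c\,e^{\sigma i\tau}\|y_0\|\qquad\text{for all }i\ge0 .
\]
\item[(b)] Every exact run with $\omin=0$ satisfies $K_i\tau\le T_*$ for all $i$. There is a proper subspace of $Y_h$ such that $\inf_ie^{-\sigma i\tau}\|y_i\|>0$ for all $y_0$ outside this subspace.
\end{enumerate}
\end{prpstn}

\begin{proof}
Let $\sigma=\eta^2/8$. In part (a) we have $R(y_0)\le0$, so Lemmata~\ref{lem:trap} and~\ref{lem:growth} apply.

In part (b) all states are nonzero, because every $F_K$ is invertible. The bound on $K_i$ follows from Lemma~\ref{lem:long}. Suppose that $K_i>1$ for some $i$. Then $\omega_1(y_i)\le0$, and Lemma~\ref{lem:short} gives $R(Sy_i)<\eta$. By \eqref{eq:onestep} and \eqref{eq:lip}, $R(y_{i+1})\le2\eta$ for small $\tau$. The two lemmata now apply to the run starting at $y_{i+1}$ and give the claimed growth.

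Otherwise $K_i=1$ for all $i$. The positive definite form $J_1$ then decreases along the run, so $y_0$ lies in the subspace $\{y:\sup_i\|F_1^iy\|<\infty\}$. It remains to show that this subspace is proper. Let $v$ be a normalized eigenvector for the smallest eigenvalue of $A$. By (A1), $(Sv,v)\ge1+c'\tau$ with some $c'>0$, whereas $(Gv,v)\le C\tau^2$ because $\Pi B$ is bounded. For small $\tau$, the largest eigenvalue of $F_1=(I+G)^{-1}S$ is thus at least $(Sv,v)/((I+G)v,v)>1$.
\end{proof}

\section{Horizons Above a Stabilizing Horizon}\label{sec:floor}

We now ask whether the failure is caused by changing the horizon or by the use of horizons that are too short. In this section the discretization is arbitrary and (A1)--(A3) are not needed.

\subsection{Fixed Horizon}

Let $\Delta_K=P_{K+1}-P_K$ and $\langle v,w\rangle_K=(\Delta_Kv,w)$. Identity \eqref{eq:chandra} below is classical, see \cite{MSK74}. A related spectral structure is known in continuous time, where Kalman--Bucy filters with diagonal drift are linked to reflectionless potentials \cite{IT04}.

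\begin{lmm}\label{lem:spectrum}
For every $K\ge0$, $\langle\cdot,\cdot\rangle_K$ is an inner product in which $F_K$ is self-adjoint and positive definite. In this inner product,
\[
N_K=F_K^{-1/2}(I+GP_K)^{-1}G\Delta_KF_K^{-1/2}
\]
is self-adjoint and positive semidefinite. Furthermore,
\begin{enumerate}
\item[(a)] $F_{K+1}^{-1}$ is similar to $F_K^{-1}+N_K$, and hence $\rho(F_{K+1})\le\rho(F_K)$;
\item[(b)] $F_K+F_K^{-1}+N_K$ is similar to $L:=S+S^{-1}+S^{-1}G$, which does not depend on $K$.
\end{enumerate}
\end{lmm}

\begin{proof}
The operator $G_K=(I+GP_K)^{-1}G$ is symmetric and positive semidefinite. From \eqref{eq:ric} we obtain $F_{K+1}=(I+G_K\Delta_K)^{-1}F_K$ and
\begin{equation}\label{eq:chandra}
\Delta_{K+1}=S\big[P_{K+1}(I+GP_{K+1})^{-1}-(I+P_KG)^{-1}P_K\big]S=F_K^*\Delta_KF_{K+1}.
\end{equation}
We claim that $\Delta_K$ and $\Delta_KF_K$ are symmetric and positive definite. For $K=0$ they equal $I$ and $S$. Equation \eqref{eq:chandra} and its adjoint provide the induction step:
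\[
\Delta_{K+1}=F_K^*(\Delta_K^{-1}+G_K)^{-1}F_K,\qquad
\Delta_{K+1}F_{K+1}=F_{K+1}^*(\Delta_KF_K)F_{K+1}.
\]
This proves the statements on $F_K$ and $N_K$. Part (a) follows from $F_K^{1/2}F_{K+1}^{-1}F_K^{-1/2}=F_K^{-1}+N_K$.

The same similarity transforms $F_K+F_{K+1}^{-1}$ into $F_K+F_K^{-1}+N_K$. By \eqref{eq:chandra}, $\Delta_{K+1}F_{K+1}^{-1}=F_K^*\Delta_K=\Delta_KF_K$. Together with \eqref{eq:ric} this gives
\begin{align*}
P_{K+1}(F_K+F_{K+1}^{-1})&=P_KF_K+P_{K+2}F_{K+1}^{-1}\\
&=S^{-1}(P_{K+1}-I)+S^{-1}(I+GP_{K+1})+SP_{K+1}=LP_{K+1}.
\end{align*}
Since $P_{K+1}\ge I$, part (b) follows.
\end{proof}

\subsection{Single Input Case}

By part (a), every fixed horizon above a stabilizing one is stabilizing. For $m=1$, part (b) shows in addition that the eigenvalues of all these closed loops are separated by one fixed set of points. Separation of the characteristic roots by constants is also the hypothesis of a classical theorem of Levin on time-varying differential equations \cite{Le69}, which suggested the next proof.

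\begin{prpstn}\label{prop:single}
Let $m=1$, let $K_0$ be stabilizing, and set $\rho=\rho(F_{K_0})$. There is a norm $\|\cdot\|_*$ on $Y_h$ such that
\[
\|F_Ky\|_*\le\rho\,\|y\|_*\qquad\text{for all }y\in Y_h\text{ and all }K\ge K_0 .
\]
Hence every sequence of horizons $K_i\ge K_0$ gives $\|y_i\|_*\le\rho^i\|y_0\|_*$, and the joint spectral radius of $\{F_K:K\ge K_0\}$ equals $\rho$.
\end{prpstn}

\begin{proof}
Write $G=gg^*$. The span of the vectors $S^kg$ and its orthogonal complement are invariant under $S$ and $G$, and thus under every $F_K$. On the complement, $F_K=S$ is self-adjoint with norm at most $\rho$. We may therefore assume that $g$ is a cyclic vector of $S$. Let $n$ be the dimension.

Let $K\ge K_0$. The range of $F_K-S$ lies in the span of $g$, so $g$ is also cyclic for $F_K$. By Lemma~\ref{lem:spectrum}, $F_K$ is diagonalizable, so its eigenvalues are simple. They satisfy $\rho\ge z_1>\dots>z_n>0$. The operator $N_K$ has rank one, and its range is spanned by the cyclic vector $F_K^{-1/2}g$. The eigenvalues of $F_K+F_K^{-1}+N_K$ therefore strictly interlace the distinct numbers $z_j+1/z_j$ from above. Write them as $\zeta_j+1/\zeta_j$ with $\zeta_j\in(0,1)$. Since $z+1/z$ decreases on $(0,1)$,
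\begin{equation}\label{eq:interlace}
\rho\ge z_1>\zeta_1>z_2>\zeta_2>\dots>z_n>\zeta_n>0 .
\end{equation}
By Lemma~\ref{lem:spectrum}(b), the $\zeta_j$ do not depend on $K$.

Pole placement provides a vector $k$ such that $Z=S-gk^*$ has the eigenvalues $\zeta_j$. As $g$ is cyclic for $Z$, there is a basis in which $Z=\diag(\zeta_j)$ and $g=\mathbf 1=(1,\dots,1)^T$. In this basis $F_K=Z+\mathbf 1d^T$ with a vector $d$ depending on $K$, and
\[
1-\sum_{j=1}^n\frac{d_j}{z-\zeta_j}=\frac{\det(z-F_K)}{\det(z-Z)}=\prod_{j=1}^n\frac{z-z_j}{z-\zeta_j}.
\]
We compare residues and evaluate at $z=\rho$. By \eqref{eq:interlace},
\[
d_j=(z_j-\zeta_j)\prod_{l\ne j}\frac{\zeta_j-z_l}{\zeta_j-\zeta_l}>0,\qquad\sum_{j=1}^n\frac{d_j}{\rho-\zeta_j}\le1 .
\]
Define $\|\xi\|_*=\max_j(\rho-\zeta_j)|\xi_j|$, which does not depend on $K$. Then $|d^T\xi|\le\|\xi\|_*$, and
\[
(\rho-\zeta_j)\,|(F_K\xi)_j|\le\zeta_j\|\xi\|_*+(\rho-\zeta_j)\|\xi\|_*=\rho\|\xi\|_* .
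\]
The constant sequence $K_i=K_0$ attains the rate $\rho$.
\end{proof}

\begin{rmrk}
For a single input, the rule \eqref{eq:rule} is thus repaired by starting each search at a stabilizing horizon. The acceptance test then has no bearing on stability. The strict contraction also tolerates sufficiently small relative errors in the control. The norm $\|\cdot\|_*$, and hence this tolerance, may depend on $h$ and $\tau$.
\end{rmrk}

\subsection{Two Input Case}

The restriction to one input cannot be removed, even for a coercive form.

\begin{prpstn}\label{prop:two}
There are a symmetric positive definite $A\in\R^{3\times3}$, a matrix $B\in\R^{3\times2}$ and $T>0$ with the following properties for $\lambda=1$ and all small $\tau$. Every horizon is stabilizing. The horizons $1$ and $K=\lceil T/\tau\rceil$ have a positive suboptimality degree at every $y\neq0$. Nevertheless, some product $F_1^{p}F_K^{q}$ has spectral radius greater than one.
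\end{prpstn}

\begin{proof}
For $n\in\mathbb N$ let
\[
X=c_n\begin{pmatrix}0&n&n\\0&1&n\\0&0&2\end{pmatrix},\qquad
f=\begin{pmatrix}1\\0\\0\end{pmatrix},\qquad
w=\begin{pmatrix}1\\-n\\(n^2-n)/2\end{pmatrix},
\]
where $c_n>0$ makes the spectral norm of $X$ equal to one. Then $Xf=0$, $w^TX=0$ and $w^Tf=1$. As $n\to\infty$ we have $nc_n\to\chi=(\sqrt5-1)/2$, and so $2n^{-2}f^T(I+X)^{-1}w\to\chi^2-\chi<0$. Fix a large $n$ with $f^T(I+X)^{-1}w<0$.

Write $X=VDV^{-1}$ with $D=\diag(0,c_n,2c_n)$ and $f$ as the first column of $V$. Set $W=VV^T$ and $A_0=XW=VDV^T$. Then $Ww=f$, and $A_0$ is positive semidefinite with kernel spanned by $w$. The matrix $W^2-A_0^2=W(I-X^TX)W$ is positive semidefinite and singular, so it equals $BB^T$ for some $B\in\R^{3\times2}$.

Consider the Riccati equation
\[
\dot P=I-A_0P-PA_0-PBB^TP,\qquad P(0)=0 .
\]
Multiplication by $W+A_0$ from both sides shows that $P_\infty=(W+A_0)^{-1}$ is a stationary solution. It is positive definite, hence it is the stabilizing one. Therefore $P(T)\to P_\infty$ and $\dot P(T)\to0$. Since $A_0w=0$,
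\[
w^TBB^TP_\infty w=w^TW^2\,W^{-1}(I+X)^{-1}w=f^T(I+X)^{-1}w<0 .
\]
Fix $T$ such that $\|\dot P(T)\|<1/2$ and $H=A_0+BB^TP(T)$ satisfies $w^THw<0$. Then $w^Te^{-t_1H}w>w^Tw$ for some $t_1>0$. As $t_2\to\infty$, $e^{-t_2A_0}$ tends to the orthogonal projection onto the span of $w$. Hence $\rho(e^{-t_2A_0}e^{-t_1H})>1$ for some $t_2$. This inequality and $\|\dot P(T)\|<1/2$ persist if we replace $A_0$ by $A=A_0+\epsilon I$ with small $\epsilon>0$, also in the definitions of $P$ and $H$.

Now let $\tau\to0$. The recursion for $\tau P_k$ in \eqref{eq:ric} is a consistent one-step method for the Riccati equation. Thus $\tau P_K\to P(T)$ and $\Delta_K\to\dot P(T)$, and
\[
F_K=I-\tau H+o(\tau),\qquad F_1=I-\tau A+O(\tau^2).
\]
With $p=\lceil t_2/\tau\rceil$ and $q=\lceil t_1/\tau\rceil$ we obtain $F_1^pF_K^q\to e^{-t_2A}e^{-t_1H}$, which proves the last claim.

Lemma~\ref{lem:spectrum} gives $\rho(F_k)\le\rho(S)<1$ for all $k$. It also shows that $F_1$ is self-adjoint with respect to $J_1(y)=\frac\tau2\langle y,y\rangle_1$, so $\omega_1>0$. Finally, dynamic programming gives $J_K(y)-J_K(F_Ky)\ge\frac\tau2((I-\Delta_K)F_Ky,F_Ky)$, which is positive for small $\tau$.
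\end{proof}

\section{Application to Reaction-Diffusion Equations}\label{sec:examples}

\subsection{Neumann Boundary Control}

We consider the model problem of \cite[Section~5.1]{DG21},
\begin{equation}\label{eq:bench}
y_t=y_{xx}+\mu_1y\ \text{ in }(0,1),\qquad y(0,t)=0,\qquad y_x(1,t)=u(t).
\end{equation}
Here $Y_e=\{v\in H^1(0,1):v(0)=0\}$, $a(w,v)=\int_0^1(w_xv_x-\mu_1wv)\,dx$ and $b_1(v)=v(1)$. We use linear finite elements on uniform meshes. The experiments in \cite{DG21} use $\mu_1\in[1,15]$ and the initial value $\frac15\sin(\pi x)$.

\begin{prpstn}\label{prop:bench}
Let $n\pi<\sqrt{\mu_1}<(n+\frac12)\pi$ for an integer $n\ge1$, and let $\lambda>0$. Then \eqref{eq:bench} satisfies (A1)--(A3). For all sufficiently small $h$ and $\tau$, both parts of Proposition~\ref{prop:main} hold, and part (a) applies to the $L^2$-projection of $\frac15\sin(\pi x)$.
\end{prpstn}

\begin{proof}
The function $v=\sin(\pi x)$ has $a(v,v)=(\pi^2-\mu_1)/2<0$, which gives (A1). Its $L^2$-projections converge in $H^1$, so they satisfy $a(y_0,y_0)<0$ for small $h$. The eigenfunctions $\sin((j-\frac12)\pi x)$ do not vanish at $x=1$, which gives (A2).

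There is no forced mode with exponent $\infty$, because $b_1$ vanishes on $H^1_0(0,1)$. A forced mode with $\re s\le0$ is a multiple of $v=\sin(kx)$ with $k^2=\mu_1-s$. Write $k=p+\mathrm iq$ with $p\ge0$. Then $p^2-q^2\ge\mu_1$, and so $p\ge\sqrt{\mu_1}$. Direct integration gives
\[
2a(v,v)=(|k|^2-\mu_1)\frac{\sinh2q}{2q}+(|k|^2+\mu_1)\frac{\sin2p}{2p},
\]
where the first quotient is read as one for $q=0$. This quotient is always at least one. By assumption $\sin(2\sqrt{\mu_1})>0$, and hence $\sin2p>-2(p-\sqrt{\mu_1})$. It follows that
\[
2a(v,v)>|k|^2-\mu_1-(|k|^2+\mu_1)\Big(1-\frac{\sqrt{\mu_1}}p\Big)
=\frac{\sqrt{\mu_1}}p\Big((p-\sqrt{\mu_1})^2+q^2\Big)\ge0 .\qedhere
\]
\end{proof}

\begin{rmrk}
The case $n=1$ covers $\pi^2<\mu_1\le15$, including the values $11$ and $14$ tested in \cite{DG21}. Our bounds $h_0$ and $\tau_0$ come from a compactness argument and are not explicit. We therefore make no claim about the particular computations with $\tau=0.01$ reported there. Our result also does not affect the error bounds of \cite{DG21} or their use with a fixed horizon.
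\end{rmrk}

\subsection{Large Acceptance Thresholds}

Proposition~\ref{prop:main} allows only small thresholds. The next example shows that no threshold below one works for all plants. Let $\phi_j=\sqrt{2/\pi}\sin(jx)$ and consider
\begin{equation}\label{eq:dist}
y_t=\tfrac23y_{xx}+\tfrac53y+(\phi_1+\beta\phi_2)u\ \text{ in }(0,\pi),\qquad y(0,t)=y(\pi,t)=0 .
\end{equation}
Let $Y_h$ be spanned by the first $1+\lceil1/h\rceil$ functions $\phi_j$. The plane of states $y=\xi\phi_1+\zeta\phi_2$ is invariant, and on it $A=\diag(-1,1)$ and $B=(1,\beta)^T$. Runs in this plane do not depend on $h$.

\begin{prpstn}\label{prop:threshold}
For every $\omin\in[0,1)$ there are $\beta,\lambda,T_*>0$ such that, for all small $\tau$, the exact run for \eqref{eq:dist} from $y_0=\phi_1$ satisfies $K_i\tau\le T_*$ and $\|y_i\|\ge\frac23e^{i\tau/3}$ for all $i$.
\end{prpstn}

\begin{proof}
Choose $t_0>0$ and then $r\ge1$ such that $q:=e^{-2t_0}+r^{-2}e^{2t_0}<1-\omin$, and set $\beta=4r$. If $|\zeta|\ge r|\xi|$, then $\|e^{-t_0A}y\|^2\le q\|y\|^2$. For such $y$, $K=\lceil t_0/\tau\rceil$ and $\lambda\ge1$, Lemma~\ref{lem:basic} gives
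\[
\omega_K(y)\ge1-q-C(\tau+\lambda^{-1}),\qquad\max_{K'\le K}|\kappa_{K'}(y)|\le C\lambda^{-1}\|y\|,
\]
with $C$ independent of $\tau$ and $\lambda$. We fix $\lambda$ so large that, for small $\tau$, the applied control satisfies $|u|\le\xi/4$ whenever $0<r\xi\le|\zeta|\le2r\xi$. Next we apply Lemma~\ref{lem:long} with some $\theta\in(\omin,1)$. Since $\|Sy\|\ge\|y\|/(1+\tau)$ on the plane, it gives $K_i\tau\le T_*:=T_\theta$ for small $\tau$. By \eqref{eq:gain}, $|u_i|\le C\|y_i\|$.

One step of the closed loop reads
\[
\xi^+-\xi=\tau\xi^++\tau u,\qquad\zeta^+-\zeta=-\tau\zeta^++\tau\beta u .
\]
We claim that the cone $\{\xi>0,\ |\zeta|\le2r\xi\}$ is invariant. If $|\zeta|<r\xi$, this follows for small $\tau$ from $\|y^+-y\|\le C\tau\|y\|$. Otherwise $|u|\le\xi$ and $\beta|u|\le|\zeta|$, so that $\xi^+\ge\xi$ and $|\zeta^+|\le|\zeta|$.

On the cone, $w=\xi-\zeta/\beta$ lies between $\xi/2$ and $3\xi/2$. The control drops out of its increment:
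\[
w^+-w=\tau(\xi^++\zeta^+/\beta)\ge\tau\xi^+/2\ge\tau w^+/3 .
\]
Hence $w_i\ge e^{i\tau/3}$, and $\|y_i\|\ge\xi_i\ge\frac23w_i$.
\end{proof}

\section{Conclusion}

A positive suboptimality degree in every step does not imply stability if the horizon may be shortened freely. Under (A1)--(A3) and for fine discretizations, the shortest certified horizon produces exponential growth from almost every initial value. This occurs on a standard benchmark, so some additional hypothesis such as that of \cite{JP11} is indispensable. In our symmetric setting with one input, it suffices to keep the horizon at or above a stabilizing one. With two inputs, such a lower bound does not make arbitrary changes of the horizon safe.

Condition (A3) is sufficient for divergence, and we do not know whether it is necessary. In particular, the behavior of \eqref{eq:rule} for the unstable cases of \eqref{eq:bench} with $\sin(2\sqrt{\mu_1})\le0$ remains open, as do explicit values for $h_0$ and $\tau_0$.

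\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:basic}}

Let $(\nu_j,\phi_j)$ be the orthonormal eigenpairs of $A$ and let $K\tau\le T$. Set $s_j=\tau\sum_{k=1}^K(1+\tau\nu_j)^{-2k}$. We have $s_j\le Te^{4\delta T}$ for all $j$, and $s_j\le1/(2\nu_j)$ for $\nu_j\ge\delta$. Hence $s_j\le(1+2\delta Te^{4\delta T})/(\nu_j+\delta)$. For a functional $\ell\in Y_e'$ this gives
\[
\sum_js_j\ell(\phi_j)^2\le(1+2\delta Te^{4\delta T})\|\ell\|_{Y_e'}^2 .
\]
For $\ell\in L^2(\Omega)$, the same sum is at most $Te^{4\delta T}\|\ell\|^2$. We define $\gamma(T)^2$ as the supremum of $\sum_l\sum_js_jb_l(\phi_j)^2$ over all $h$, $\tau$ and $K\le T/\tau$. It is finite, and it tends to zero with $T$ because $L^2(\Omega)$ is dense in $Y_e'$. By construction,
\begin{equation}\label{eq:adm}
\tau\sum_{k=1}^K\|S^kB\|^2\le\gamma(K\tau)^2 .
\end{equation}
Estimate \eqref{eq:duhamel} follows from $y^k-S^ky^0=\tau\sum_{j\le k}S^{k-j+1}Bu^j$, \eqref{eq:adm}, and the Cauchy--Schwarz inequality.

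The optimality condition reads $\lambda u^{*,k}=-\tau\sum_{j=k}^K(S^{j-k+1}B)^*y^{*,j}$. With \eqref{eq:adm} it gives $\lambda|u^{*,k}|\le\gamma(t)(2J_K(y))^{1/2}$. Comparison with the zero control shows that $2J_K(y)\le te^{4\delta t}\|Sy\|^2$. This proves \eqref{eq:gain}.

Finally, we apply the control $(u^{*,2},\dots,u^{*,K},0)$ to the initial value $y^{*,1}$ and obtain
\[
J_K(y)-J_K(F_Ky)\ge\frac\tau2\big(\|y^{*,1}\|^2-\|Sy^{*,K}\|^2+\lambda|u^{*,1}|^2\big).
\]
Since $(x+z)/(x'+z)\ge\min\{1,x/x'\}$ for $x'>0$ and $z\ge0$, \eqref{eq:omega} follows. \qed

\subsection{Proof of Lemma \ref{lem:resolvent}}

Suppose the claim is false. Then there are $h_n\to0$, $\eta_n\to0$, $\Lambda_n\to\infty$ and solutions of $(s_n+A)v_n=Bu_n+f_n$ with $\|v_n\|=1$, $\re s_n\le\eta_n|s_n|^2$ and
\[
(A_{\Lambda_n}v_n,v_n)+\frac{\|f_n\|^2}{6\eta_n(1+|s_n|^2)}<6\eta_n .
\]
The first term is at least $-\delta$, so $\|f_n\|/(1+|s_n|)\to0$. Split $v_n=v_n'+v_n''$ into the spectral components with eigenvalues at most $\Lambda_n$ and above $\Lambda_n$. Then
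\[
a(v_n',v_n')+\Lambda_n\|v_n''\|^2<6\eta_n .
\]
Thus $\|v_n''\|\to0$, and $v_n'$ is bounded in $Y_e$. The embedding of $Y_e$ into $L^2(\Omega)$ is compact. Along a subsequence, $v_n'\rightharpoonup v$ in $Y_e$ and $v_n\to v$ in $L^2(\Omega)$. We have $\|v\|=1$, and weak lower semicontinuity of $\|\cdot\|_Y$ gives $a(v,v)\le0$. We may also assume that $s_n/(1+|s_n|)$ converges. Then either $s_n\to s$ with $\re s\le0$, or $|s_n|\to\infty$.

Let $\mathcal T:Y_e'\to Y_e$ and $\mathcal T_n:Y_e'\to Y_{h_n}$ be the Riesz maps for the $Y$-inner product. They have norm at most one, and $\mathcal T_n\to\mathcal T$ strongly. The equation for $v_n$ is equivalent to
\[
v_n+(s_n-\delta)\mathcal T_nv_n-\mathcal T_nf_n=\sum_{l=1}^m(u_n)_l\,\mathcal T_nb_l .
\]
After division by $1+|s_n|$, the left-hand side converges in $L^2(\Omega)$. The limits $\mathcal Tb_l$ are linearly independent, so $u_n/(1+|s_n|)$ converges as well. For some $u\in\C^m$ we obtain $v+(s-\delta)\mathcal Tv=\mathcal Tb(u,\cdot)$ in the first case and $\mathcal Tv=\mathcal Tb(u,\cdot)$ in the second. Thus $v$ is a forced mode with exponent $s$ or $\infty$, respectively. This contradicts (A3). \qed

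\subsection{Proof of Lemma \ref{lem:long}}

We first show that, for small $h$ and $\tau$,
\begin{equation}\label{eq:unif}
2J_K(y)\le C_*\|Sy\|^2\qquad\text{for all }K\text{ and }y .
\end{equation}
In suitable orthonormal bases of the range of $\Pi$, the matrices $(A_-,B_-)$ of $A\Pi$ and $\Pi B$ converge as $h\to0$. The limit pair is controllable by (A2) and the Hautus test. Choose a matrix $Q$ such that the limit of $-A_-+B_-Q$ is Hurwitz. For small $h$ and $\tau$, a quadratic Lyapunov function of this limit decreases by a factor $1-c\tau$ under
\[
(I+\tau A_-)^{-1}(I+\tau B_-Q)=I+\tau(-A_-+B_-Q)+O(\tau^2).
\]
The control $u^k=Q\Pi y^{k-1}$ therefore gives $\tau\sum_k(\|\Pi y^k\|^2+|u^k|^2)\le C\|y^0\|^2$. The remainder $z^k=(I-\Pi)y^k$ satisfies
\[
\tfrac12\big(\|z^k\|^2-\|z^{k-1}\|^2\big)+\frac{\tau\nu_+}{\nu_++\delta}\|z^k\|_Y^2\le\tau\,b(u^k,z^k).
\]
Young's inequality and summation yield $\tau\sum_k\|z^k\|^2\le C\|y^0\|^2$. Hence $J_K(y)\le C\|y\|^2$ for all $K$. Applying the zero control in the first step gives $J_K(y)\le\frac\tau2\|Sy\|^2+J_{K-1}(Sy)$, where $J_0=0$. This proves \eqref{eq:unif}.

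Truncating the optimal control of horizon $K$ shows that $J_K(y)-J_{K-1}(y)\ge\frac\tau2\|y^{*,K}\|^2$, where $y^{*,K}$ is the final state for that horizon. We sum over $K\le T/\tau$ with $T\ge1$ and use \eqref{eq:unif}. For at least one such $K$,
\[
\|Sy^{*,K}\|^2\le4\|y^{*,K}\|^2\le\frac{8C_*}{T}\|Sy\|^2 .
\]
Choose $T=T_\theta$ with $8C_*/T\le(1-\theta)/2$. By \eqref{eq:onestep}, $\|y^{*,1}\|^2\ge\frac{1+\theta}2\|Sy\|^2$ for small $\tau$. The claim now follows from \eqref{eq:omega}. \qed

\end{document}
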